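# Private interpolation in high dimension: a sharp sample threshold and a polynomial gradient barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex interpolation problems with quadratic growth, stochastic gradient descent converges exponentially fast in every dimension. Asi, Chadha, Cheng and Duchi obtain a nearly exponential rate under $(\varepsilon,\delta)$-differential privacy, at a cost of $\sqrt d$ in the sample size. We ask how much of this cost is necessary, and find that the answer depends on whether the minimizer is unique.

If it is unique, then in high dimension the sample complexity for relative error $\alpha$ at condition number $\kappa$ is $\Theta\big(\kappa\log\frac d\alpha+\frac\kappa\varepsilon\log\frac1\delta\big)$, and polylogarithmically many gradients suffice. The logarithm of the dimension marks a sharp threshold: below $\log d/\log\frac{\kappa}{\kappa-1}$ samples, private algorithms can do essentially no better than ignoring the data.

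If the minimizer is not unique, every private first-order algorithm needs $\widetilde\Omega(d^{1/3})$ gradient queries for constant error at constant condition number. This holds even when all sample losses have the same minimizers, so that statistically the problem is trivial.

## 1 Introduction

In differentially private stochastic convex optimization, an algorithm receives $S=(s_1,\dots,s_n)\sim P^n$ and must privately solve

$$
\text{minimize } f(x)=\mathbb E_{s\sim P}[F(x;s)]\quad\text{subject to } x\in\mathcal X\subset\mathbb R^d. \tag{1}
$$

The problem *interpolates* if a single point minimizes all the sample losses. Without privacy, interpolation and quadratic growth give linear convergence, with no dependence on $d$ [SV09, VBS19].

Asi, Chadha, Cheng and Duchi [ACCD22] began the study of this regime under privacy. Their $(\varepsilon,\delta)$-private algorithm reaches error $\alpha$ from

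$$
\widetilde O\Big(\alpha^{-\mu}+\frac{\sqrt{d\log(1/\delta)}}{\mu\varepsilon}\log\frac1\alpha\Big) \tag{2}
$$

samples, for any fixed $\mu>0$ and fixed condition number. Under pure privacy, they show that the corresponding factor $d$ is necessary. For $\delta>0$ their only lower bound is one-dimensional and assumes no growth. This leaves open whether the $\sqrt d$ in (2) can be reduced, or even removed.

Their paper describes growth in two ways. The introduction measures it from a point $x^\star$, and the formal definition measures it from the set $\mathcal X^\star$ of minimizers. The second version covers overparameterized models. Non-private gradient methods treat the two alike. We show that private ones cannot.

### 1.1 Our contributions

Let $\kappa$ be the ratio of the smoothness constant to the growth constant.

1. **The dimension cannot be removed** (Section 3). With fewer than about $\kappa\log d$ samples, private algorithms make essentially no progress, even on strongly convex quadratics.

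2. **Optimal rates for a unique minimizer** (Section 4). In this case $\sqrt d$ improves to $\log d$ and the term $\alpha^{-\mu}$ disappears. We find the sample complexity up to a constant factor, and the threshold in $d$ with its exact constant. A one-pass variant uses polylogarithmically many gradients.

3. **A polynomial barrier for a set of minimizers** (Section 5). This is our main result. Under the growth condition as defined in [ACCD22], every private first-order algorithm needs $\Omega(d^{1/3}/\log^{4/3}(nd))$ queries. Hence no nearly linear-time algorithm can improve the $\sqrt d$ in (2) beyond $d^{1/3}$, up to logarithms.

We do not determine the exact exponent in the third result. It lies between $1/3$ and $1/2$.

### 1.2 Related work

Optimal private rates without interpolation appear in [BFTT19, FKT20] and, under growth, in [ALD21]. The linear-time method of [FKT20] attains constant error on our problems with $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ gradients.

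The closest query lower bounds are those of Menart and Nikolov [MN25]. For non-smooth losses, they require the oracle's answers themselves to be private. For smooth losses, they prove a $\widetilde\Omega(\sqrt d/\alpha)$ bound for all private optimizers, which rests on the hardness of private mean estimation. It does not cover interpolation with growth, and Section 4 shows that it fails there when the minimizer is unique. Our bound concerns instances that need very few samples, and it constrains only the final output.

Both of our lower bounds use fingerprinting ideas [BUV14, DSSUV15]. The query bound also uses hidden random directions [NY83, WS16], a smoothed maximum [Nes05], and a term that neutralizes distant queries, in the spirit of [BJLLS19].

The upper bound combines known tools: sample-and-aggregate [NRS07], propose-test-release [DL09], and noise scaled to the spread of agreeing estimates [TCKMS22]. Its use of overlapping subsets to save samples follows [LRSS25, SS25].

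## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The domain $\mathcal X$ is closed and convex, has diameter $D$, and has projection $\Pi$. We write $f^\star$ and $\mathcal X^\star$ for the minimum and the minimizers of $f$ over $\mathcal X$.

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(S)\in O)\le e^\varepsilon\,\mathbb P(M(S')\in O)+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one entry.

**Definition 1.** Problem (1) is an *$(H,\lambda)$-interpolation problem* if:

1. every $F(\cdot;s)$ is convex and $H$-smooth on $\mathbb R^d$;
2. some $x^\star\in\mathcal X$ has $\nabla F(x^\star;s)=0$ for $P$-almost every $s$;
3. $f(x)-f^\star\ge\frac\lambda2\operatorname{dist}(x,\mathcal X^\star)^2$ on $\mathcal X$.

Throughout, $\kappa=H/\lambda>1$ and $\rho=1-1/\kappa$. (In [ACCD22], $\kappa$ denotes a growth exponent instead.) Every point of $\mathcal X^\star$ minimizes almost every sample loss, so $f(x)-f^\star\le\frac H2\operatorname{dist}(x,\mathcal X^\star)^2$.

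**Definition 2.** A *first-order algorithm with $T$ queries* accesses the losses and the data only as follows. It adaptively chooses $T$ pairs $(x,i)\in\mathbb R^d\times[n]$, receives $F(x;s_i)$ and $\nabla F(x;s_i)$ for each, and outputs a point of $\mathcal X$. It may use randomness and unlimited computation. Sample $i$ is *touched* if it appears in a query.

The following standard fact is the non-private benchmark.

**Lemma 1.** On an $(H,\lambda)$-interpolation problem, the step $x^+=\Pi(x-\nabla F(x;s)/H)$ with $x\in\mathcal X$ and $s\sim P$ satisfies $\mathbb E\operatorname{dist}(x^+,\mathcal X^\star)^2\le\rho\operatorname{dist}(x,\mathcal X^\star)^2$.

*Proof.* Let $x^\star$ be the minimizer nearest to $x$, and let $g=\nabla F(x;s)$. Smoothness and convexity give $\langle g,x-x^\star\rangle\ge F(x;s)-F(x^\star;s)+\|g\|^2/(2H)$. Thus
$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-\tfrac2H\big(F(x;s)-F(x^\star;s)\big).$$
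Take expectations and apply growth. ∎

## 3 Hardness of private interpolation in high dimension

Lemma 1 shows that $O(\kappa)$ samples halve the error in any dimension. Privacy rules this out.

**Theorem 1.** Let $\mathcal X$ be a ball of diameter $D$. There is a quadratic loss $F$ with the following property. For every $(\varepsilon,\delta)$-DP mechanism $M$, some $P$ gives an $(H,\lambda)$-interpolation problem with $\lambda$-strongly convex $f$ and

$$
\mathbb E f(M(S))-f^\star\ \ge\ \frac{\lambda D^2}{8}\left(1-2(e^\varepsilon-1)\sqrt{\frac{\kappa}{d\rho^{\,n}}}-\frac{4n\delta}{\kappa}\right).
$$

The proof is in Appendix A. On the hard instances, the center of the ball has error exactly $\lambda D^2/8$. So the data are useless until $d\rho^n$ stops being large.

In these instances, each sample reveals a random $1/\kappa$ fraction of the coordinates of the minimizer, and about $d\rho^n$ coordinates are never revealed. The output is uncorrelated with the minimizer on those coordinates. We show that privacy forces the same on all the others.

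## 4 Faster rates with a unique minimizer

When the minimizer is unique, runs of SGD on different data nearly coincide. Algorithm 1 tests this agreement privately and then adds noise on the scale of the disagreement. Since that scale is exponentially small, the factor $d$ in the noise costs only $\log d$ samples.

> **Algorithm 1: Agreement of SGD runs**
>
> **Require:** dataset $S$; $\varepsilon\in(0,1]$; $\delta\in(0,\frac12]$; integers $\ell,b\ge1$; a point $x_0\in\mathcal X$.
>
> 1. Set $h=\lceil\frac2\varepsilon\log\frac2\delta\rceil$, $K=\ell+4h+1$, $\Delta=\binom K\ell\rho^{b\ell}$ and $r=D(\Delta/(dh^2))^{1/4}$. Form $K$ disjoint blocks of $b$ samples.
> 2. For each $\ell$-subset $J\subset[K]$, run the steps of Lemma 1 from $x_0$, once through the blocks in $J$. Call the result $x_J$.
> 3. Call $B\subset[K]$ *coherent* if $\|x_J-x_{J'}\|\le r$ for all $\ell$-subsets $J,J'\subset B$. Find a largest coherent $B$, and let $J$ be its first $\ell$ elements.
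> 4. Draw $G\in\{0,\dots,2h\}$ with $\mathbb P(G=g)\propto e^{-\varepsilon|g-h|/2}$. If $K-|B|>G$, return $x_0$.
> 5. Otherwise return $\Pi\big(x_J+\mathsf N(0,9h^2r^2I_d)\big)$.

**Theorem 2.** Algorithm 1 is $(\varepsilon,\delta)$-DP for every loss. It uses $Kb$ samples and $b\ell\binom K\ell$ gradient queries. On an $(H,\lambda)$-interpolation problem with a unique minimizer, its expected excess loss is at most
$$7hHD^2\sqrt{d\tbinom K\ell\rho^{b\ell}}.$$

Step 3 uses no queries, and we make no claim about its running time. Different choices of $\ell$ give the next two corollaries. All three statements are proved in Appendix B.

**Corollary 1.** Consider reaching expected excess loss $\alpha\lambda D^2$, with $\alpha\le1/128$, on problems with a unique minimizer.

1. One pass over $O(\kappa h\log(\kappa dh/\alpha))$ samples suffices, with one gradient query per sample.
2. Let $\mathcal X$ be a ball, $\kappa\ge2$, $\varepsilon\le1$, $d\ge\max\{\kappa^2,\log\frac1\delta\}$ and $0<\delta\le c\min\{\varepsilon^2,1/\log d\}$, for a small absolute constant $c$. Then the minimax sample complexity is
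$$\Theta\Big(\kappa\log\frac d\alpha+\frac\kappa\varepsilon\log\frac1\delta\Big).$$

The upper and lower bounds also agree in the leading constant.

**Corollary 2.** Fix $\kappa>1$, $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, and let $\mathcal X$ be a ball. Let $d\to\infty$ with $\delta\log d\to0$ and $\log\frac1\delta=o(\log d)$. Set
$$n^\star=\frac{\log d}{\log(1/\rho)}.$$
The minimax excess loss over problems with a unique minimizer is

- at least $(1-o(1))\lambda D^2/8$ if $n\le(1-\gamma)n^\star$;
- at most $HD^2d^{-\gamma/2+o(1)}$ if $n\ge(1+\gamma)n^\star$.

## 5 Hardness with a set of minimizers

With a set of minimizers, SGD converges just as quickly, but different runs may reach different points. One might hope to steer them cheaply toward a common one. Our main theorem shows that neither this nor any other strategy is cheap.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds. Let $\mathcal X$ be the ball of radius $4$ about the origin in $\mathbb R^d$, with $d\ge3$. Put $\Lambda=\log(nd)$, and suppose that

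$$
\varepsilon\le\Lambda,\qquad\delta\le\frac1{2n},\qquad1\le T\le\frac{c\,d^{1/3}}{\Lambda^{4/3}}.
$$

Then there are a finite sample space $[m]$ and a family $\mathcal F$ of losses with these properties.

1. For each $F\in\mathcal F$, the functions $F(\cdot;s)$ are convex and $4$-smooth. They have the same minimum value $0$ and the same set of minimizers $\mathcal X^\star\subset\mathcal X$. Each satisfies $F(x;s)\ge\frac1{1000}\operatorname{dist}(x,\mathcal X^\star)^2$ on $\mathcal X$.
2. Let $P$ be uniform on $[m]$. A first-order algorithm with $T$ queries that is $(\varepsilon,\delta)$-DP for every $F\in\mathcal F$ has expected excess loss greater than $10^{-4}$ for some $F\in\mathcal F$.

These are $(4,\frac1{500})$-interpolation problems. Without privacy, Lemma 1 solves them to error $10^{-4}$ with $O(1)$ queries. With a unique minimizer, Corollary 1 would solve them privately with polylogarithmically many.

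**Remark 1.** The obstacle is not a shortage of data. The minimum-norm minimizer of $F(\cdot;s)$ is the same for every $s$. An algorithm with unrestricted access to the losses can therefore release it from a single sample, with perfect privacy on $\mathcal F$. Nor does the obstacle come from protecting badly behaved datasets, since every dataset here interpolates and has growth.

**Remark 2.** The condition on $\delta$ is optimal up to a factor of two. Gradient descent on one uniformly chosen sample is $(0,1/n)$-DP and needs $O(1)$ queries.

The proof is in Appendix C. The set $\mathcal X^\star$ is cut out by many nearly parallel half-spaces, whose normals are perturbations of size about $\eta$ of a hidden vector $\theta$. The half-spaces are grouped into clusters, one for each sample value. Each loss gives extra weight to its own cluster.

The difficulty is that near the boundary of $\mathcal X^\star$ these weights stop mattering. A random perturbation of the query could then reveal a half-space that does not depend on the data, and this would let different runs agree.

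We prevent this with a fingerprinting identity. A query near the boundary must correlate too strongly with the normals already seen. The normals are arranged along an expander so that this excess makes a *neighboring* constraint more violated than any unrelated one. The algorithm thus stays within the clusters of the samples it has touched, and its output identifies one of them.

The exponent comes from two requirements. With about $T$ constraints exposed, the excess correlation beats the noise when $\eta\gtrsim T/\sqrt d$. A smooth loss exposes few constraints per query when $\eta\lesssim1/\sqrt T$.

## A Proofs from Section 3

### A.1 Proof of Theorem 1

By scaling, let $\mathcal X$ be the unit ball. For $s\in\{0,\pm d^{-1/2}\}^d$, define
$$F(x;s)=\frac H2\sum_{j:\,s_j\ne0}(x_j-s_j)^2. \tag{3}$$
Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $s_{ij}=\xi_{ij}\theta_j$, where the $\xi_{ij}$ are independent Bernoulli variables with mean $p=1/\kappa$. Given $\theta$, this is an interpolation problem with $f(x)=\frac\lambda2\|x-\theta\|^2$.

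Let $\phi(y)$ be $2y$ clipped to $[-1,1]$. This function is odd and satisfies $(1-y)^2\ge1-\phi(y)$. Let $U_i$ be the set of coordinates that none of the first $i$ samples reveals, and put
$$Z_i(x)=\frac1{d\rho^i}\sum_{j\in U_i}\phi(d\theta_jx_j).$$
Then $\|x-\theta\|^2=\frac1d\sum_j(1-d\theta_jx_j)^2\ge1-Z_0(x)$. So it suffices to bound $\mathbb EZ_0(\hat x)$ for $\hat x=M(S)$.

Given $\xi$, the signs $\theta_j$ with $j\in U_n$ are independent of $\hat x$. Hence $\mathbb EZ_n(\hat x)=0$. The increments are
$$W_i(x):=Z_{i-1}(x)-Z_i(x)=\frac1{d\rho^i}\sum_{j\in U_{i-1}}(\xi_{ij}-p)\,\phi(d\theta_jx_j).$$

Let $x'$ be the output of $M$ when $s_i$ is replaced by $0$. The row $\xi_i$ is independent of $(x',\theta,U_{i-1})$, and $\mathbb E|U_{i-1}|=d\rho^{i-1}$. Writing $\overline W_i=\sup_x|W_i(x)|$, we obtain
$$\mathbb EW_i(x')=0,\qquad\mathbb EW_i(x')^2\le\frac p{d\rho^i},\qquad\mathbb E\overline W_i\le2p.$$

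Condition on $(\theta,\xi)$ and apply privacy to the positive and negative parts of $W_i$. Averaging gives
$$\mathbb EW_i(\hat x)\le\mathbb EW_i(x')+(e^\varepsilon-1)\mathbb E|W_i(x')|+2\delta\,\mathbb E\overline W_i\le(e^\varepsilon-1)\sqrt{\frac p{d\rho^i}}+4p\delta.$$
Since $\sum_{i\le n}\rho^{-i/2}\le\rho^{-n/2}/(1-\sqrt\rho)\le2\kappa\rho^{-n/2}$, summing over $i$ yields
$$\mathbb EZ_0(\hat x)\le2(e^\varepsilon-1)\sqrt{\frac\kappa{d\rho^n}}+\frac{4n\delta}\kappa.$$
Some $\theta$ has risk at least the average, which proves the theorem. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 2

**Privacy.** Let $S,S'$ differ in block $i$, and use primes for quantities computed from $S'$. Put $u=K-|B|$. Removing $i$ from a set that is coherent for one dataset leaves a set that is coherent for the other, so $|u-u'|\le1$.

The probabilities of adjacent values of $G$ differ by a factor $e^{\varepsilon/2}$, and each endpoint has mass at most $\delta/2$. So the test in Step 4 is $(\varepsilon/2,\delta/2)$-DP.

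If $\max\{u,u'\}>2h$, both runs return $x_0$ except with probability at most $\delta/2$, and the privacy inequality holds.

Otherwise $(B\cap B')\setminus\{i\}$ has at least $K-4h-1=\ell$ elements. It therefore contains an $\ell$-subset $J_0$, and $x_{J_0}=x'_{J_0}$. Hence $\|x_J-x'_{J'}\|\le2r$.

For $\varepsilon_0<1$ and sensitivity $r_0$, Gaussian noise of standard deviation above $r_0\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ gives $(\varepsilon_0,\delta_0)$-indistinguishability [DR14, Theorem A.1]. The value $3hr$ exceeds this for $(r_0,\varepsilon_0,\delta_0)=(2r,\varepsilon/2,\delta/2)$. Composing with the test proves privacy.

**Accuracy.** By Lemma 1 and Markov's inequality, all the $x_J$ lie within $r/2$ of $x^\star$, except with probability $4\Delta D^2/r^2$. When they do, $[K]$ is coherent and the test passes. The output $\hat x$ thus satisfies
$$\mathbb E\|\hat x-x^\star\|^2\le\frac{r^2}4+9h^2r^2d+\frac{4\Delta D^4}{r^2}\le14hD^2\sqrt{d\Delta}.$$
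Multiplying by $H/2$ completes the proof. ∎

### B.2 Proof of Corollary 1

Let $C$ be a large absolute constant. For the first claim, take $\ell=1$ and $b=\lceil C\kappa\log(\kappa dh/\alpha)\rceil$.

For the upper bound in the second claim, take $\ell=h$, so that $K\le6h$ and $\binom K\ell\le2^{6h}$. Take $b=\lceil C\kappa(1+h^{-1}\log(d/\alpha))\rceil$. Since $\kappa\le d$, Theorem 2 gives the required error with $Kb=O(\kappa h+\kappa\log(d/\alpha))$.

For the lower bound, we treat three terms separately. We use the loss (3) on the unit ball, and the inequality $\rho^n\ge e^{-2n/\kappa}$.

*The term $\kappa\log d$.* If $n\le\frac18\kappa\log d$, then $\kappa/(d\rho^n)\le d^{-1/4}$ and $4n\delta/\kappa\le1/4$. Once $d$ exceeds an absolute constant, Theorem 1 gives error at least $\lambda D^2/16$. For smaller $d$, the next term dominates this one.

*The term $\kappa\log(1/\alpha)$.* In Appendix A, the unrevealed coordinates alone contribute $\rho^n$ to $\mathbb E\|\hat x-\theta\|^2$. So $\rho^n\le8\alpha$.

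*The term $\kappa\varepsilon^{-1}\log(1/\delta)$.* We adapt the packing argument of [ACCD22]. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ points $\theta\in\{\pm d^{-1/2}\}^d$ at pairwise distance at least $1$. Let $O_\theta$ be the open ball of radius $1/2$ about $\theta$. These balls are disjoint, so on the all-zero dataset some $\theta$ has $\mathbb P(M(0)\in O_\theta)\le e^{-d/8}\le\delta^{1/8}$.

Let $s=\theta$ with probability $1/\kappa$, and $s=0$ otherwise. An accurate $M$ lands in $O_\theta$ with probability at least $3/4$. Also with probability at least $3/4$, at most $k=4n/\kappa$ samples are nonzero. So on some dataset with at most $k$ nonzero entries, $M$ lands in $O_\theta$ with probability at least $1/2$. Group privacy gives
$$\tfrac12\le e^{k\varepsilon}\big(\delta^{1/8}+\delta/\varepsilon\big)\le2e^{k\varepsilon}\delta^{1/8}.$$
Hence $k=\Omega(\varepsilon^{-1}\log(1/\delta))$. ∎

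### B.3 Proof of Corollary 2

If $n\le(1-\gamma)n^\star$, then $d\rho^n\ge d^\gamma$ and $n\delta\to0$, so Theorem 1 applies.

For the upper bound, take $b=1$ and $K=\lceil(1+\gamma)n^\star\rceil$. Since $h=o(K)$, we have $\binom K\ell=e^{o(K)}=d^{o(1)}$ and $\rho^\ell=d^{-1-\gamma+o(1)}$. Now apply Theorem 2. ∎

## C Proofs from Section 5

> **Proof outline.** Section C.1 constructs a random loss and verifies part 1 of Theorem 3. Section C.2 shows that a query satisfying two correlation bounds can activate only nearby constraints. Section C.3 shows that, with high probability, all queries satisfy these bounds and few constraints are exposed. Section C.4 recovers a touched sample from the output and contradicts privacy.

### C.1 The construction

Set
$$m=10T^2,\quad t=2\lceil7T\Lambda\rceil,\quad N=9tm,\quad\nu=\frac1{1200t},\quad\eta=\sqrt{\frac\nu{1000}},\quad\tau=\sqrt{\frac{40\Lambda}d}.$$
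We have $t^3\Lambda\le4096c^3d$. So for small enough $c$, the dimension $d$ exceeds any given absolute constant, and
$$N\le d,\qquad1200t\le d,\qquad10^4t\tau\le\eta\le10^{-3}. \tag{4}$$

**The graph.** We need a standard expander [Pin73], and include the argument.

**Lemma 2.** There is a directed multigraph on $9t$ nodes, with all in-degrees and out-degrees equal to $10$, in which every set $V$ of at most $t$ nodes has at least $3|V|$ out-neighbors.

*Proof.* Join each node to its images under ten independent uniform permutations. The probability that some set of size $k\le t$ has all its images inside some set of size $3k$ is at most
$$\binom{9t}k\binom{9t}{3k}\Big(\frac k{3t}\Big)^{10k}\le\Big(3\exp(4)\Big(\frac k{3t}\Big)^6\Big)^k\le4^{-k}.$$
These probabilities sum to less than $1$. ∎

Take $m$ disjoint copies of this graph, called *clusters* and indexed by the sample space $[m]$. The union has $N$ nodes and the same expansion property.

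**The constraints.** Draw independently $\theta,u_1,\dots,u_N\sim\mathsf N(0,I_d/d)$, and $\zeta_e\sim\mathrm{Unif}[0,1]$ for each edge $e$. Let $\omega$ denote all these variables. For each node $a$ and each edge $e=(a,b)$, define
$$z_a=\theta+\eta u_a,\qquad v_e=2z_b-z_a,\qquad g_e(x)=1-\langle v_e,x\rangle.$$
Edge $e$ represents the constraint $g_e(x)\le0$. For a sample $s$, its cost is
$$c_{s,e}=\begin{cases}1+\zeta_e&\text{if }e\text{ is in cluster }s,\\4+\zeta_e&\text{otherwise.}\end{cases}$$

**The loss.** Let $q=(q_e)$ be indexed by the edges, and let $q_0\in\mathbb R$ and $w\in\mathbb R^d$. Write
$$A=\sum_eq_e,\qquad B=q_0+\sum_ec_{s,e}q_e,\qquad Q=A^2+B^2+\nu\|q\|^2+\|w\|^2.$$
Define
$$F(x;s)=\max_{q\ge0,\ \|w\|\le q_0}\Big\{\sum_eq_eg_e(x)+\langle w,x\rangle-4q_0-\frac Q2\Big\}. \tag{5}$$
The quadratic form $Q$ is positive definite, so the maximizer is unique. The function $F(\cdot;s)$ is convex, with gradient $w-\sum_eq_ev_e$ evaluated at the maximizer.

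Let $\mathcal G$ be the event that $0.9\le\|\theta\|\le1.1$ and that the matrix $[u_1\cdots u_N]$ has operator norm at most $3$. This norm exceeds $2+\sqrt{N/d}$ with probability at most $\exp(-d/2)$ [DS01, Theorem II.13]. So $\mathbb P(\mathcal G)\ge0.99$ for large $d$. The family $\mathcal F$ consists of the losses (5) with $\omega\in\mathcal G$.

**Lemma 3.** On $\mathcal G$, part 1 of Theorem 3 holds with $\mathcal X^\star=\{x\in\mathcal X:g_e(x)\le0\text{ for all }e\}$. Moreover, $F(x;s)\ge1/300$ whenever $x\in\mathcal X$ and $\langle\theta,x\rangle\le1/2$.

*Proof.* For any $p=(q,q_0,w)$, feasible or not, put $Lp=w-\sum_eq_ev_e$. The degree and operator norm bounds give $\|\sum_{e=(a,b)}q_e(2u_b-u_a)\|\le9\sqrt{10}\,\|q\|$. Therefore
$$\|Lp\|\le\|w\|+1.1|A|+0.9\sqrt\nu\,\|q\|\le2\sqrt{Q(p)}.$$
Let $p,p'$ be the maximizers at $x,x'$. Adding their optimality conditions gives $Q(p-p')\le\langle L(p-p'),x-x'\rangle$. Hence $\|Lp-Lp'\|\le4\|x-x'\|$, which is $4$-smoothness.

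The feasible set in (5) is a cone. So $F\ge0$, with equality exactly when the linear part is nonpositive on that cone. This happens exactly on $\mathcal X^\star$.

For growth, note that $\|v_e-\theta\|\le9\eta\le0.01$. The point $\bar x=4\theta/\|\theta\|$ thus has $g_e(\bar x)\le-2$ for all $e$. Let $x\in\mathcal X$ have $\gamma:=\max_eg_e(x)>0$. Then $x+\frac\gamma{\gamma+2}(\bar x-x)\in\mathcal X^\star$, so $\operatorname{dist}(x,\mathcal X^\star)\le4\gamma$. Using a single nonzero $q_e$ in (5), for which $Q\le27q_e^2$, gives
$$F(x;s)\ge\gamma^2/54\ge\operatorname{dist}(x,\mathcal X^\star)^2/864.$$
Finally, $\langle\theta,x\rangle\le1/2$ implies $\gamma\ge0.46$, and so $F(x;s)\ge1/300$. ∎

**Optimality conditions.** At the maximizer in (5) we have $q_e\le A\le B$ and
$$\nu q_e=\big(g_e(x)-A-c_{s,e}B\big)_+. \tag{6}$$
Call $e$ *active* at $(x,s)$ if $q_e>0$. By (6),
$$g_e(x)\le A+(c_{s,e}+\nu)B\ \text{ for all }e,\qquad g_e(x)>A+c_{s,e}B\ \text{ for active }e. \tag{7}$$
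Moving $(q_0,w)$ in the direction $(1,x/\|x\|)$ preserves feasibility. The corresponding derivative is nonpositive, so
$$\|x\|\le4+B+\|w\|\le4+2B. \tag{8}$$
Deleting inactive edges from (5) changes neither the value nor the gradient at $(x,s)$.

### C.2 Only nearby constraints are active

**Lemma 4.** Let $I$ be a set of at most $t$ nodes, and let $\mu>0$. Suppose real numbers $y_a$ satisfy $y_a\le\mu$ for $a\notin I$, and $y_a\le2y_b+\mu$ for every edge $(a,b)$. Then $\sum_{a\in I}y_a\le13\mu t$.

*Proof.* Let $V_k=\{a:y_a+\mu>2^k\mu\}$, so that $V_1\subset I$. Along an edge we have $y_b+\mu\ge(y_a+\mu)/2$. So the out-neighbors of $V_{k+1}$ lie in $V_k$, and expansion gives $|V_k|\le3^{1-k}t$. Hence
$$\sum_{a\in I}y_a\le\mu t+\sum_{k\ge1}2^{k+1}\mu\cdot3^{1-k}t=13\mu t.\qquad∎$$

Call $x$ *typical for $I$* if both of the following hold:
$$|\langle u_a,x\rangle|\le\tau\|x\|\quad\text{for all }a\notin I, \tag{9}$$
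$$\sum_{a\in I}\langle u_a,x\rangle\ge\eta\langle\theta,x\rangle-t\tau\|x\|. \tag{10}$$
Let $\mathcal C(I,s)$ be the set of edges that lie in cluster $s$ or have an endpoint in $I$. If $|I|\le t$, then $|\mathcal C(I,s)|\le90t+20t=110t$.

**Lemma 5.** If $|I|\le t$ and $x$ is typical for $I$, then every edge active at $(x,s)$ lies in $\mathcal C(I,s)$.

*Proof.* Put $y_a=\langle u_a,x\rangle$ and $g_0=1-\langle\theta,x\rangle$. Then
$$g_{(a,b)}(x)=g_0+\eta(y_a-2y_b).$$
Suppose that $e\notin\mathcal C(I,s)$ is active. Cluster $s$ has $90t$ edges, and at most $20t$ of them meet $I$. Choose one, $e'$, that does not.

By (9), both $g_e(x)$ and $g_{e'}(x)$ are within $3\eta\tau\|x\|$ of $g_0$. By (7), $g_e(x)>A+4B$ and $g_{e'}(x)\le A+3B$. Hence $B\le6\eta\tau\|x\|$. Together with (8) and (4), this gives $\|x\|\le5$ and $B\le30\eta\tau$.

Now (7) shows that *every* edge has violation at most $7B\le210\eta\tau$. Since $g_e(x)>0$, it follows that
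$$-15\eta\tau\le g_0\le225\eta\tau\le\tfrac12.$$
Consequently $y_a-2y_b\le225\tau$ on every edge. Also $y_a\le5\tau$ outside $I$. Lemma 4 therefore gives $\sum_{a\in I}y_a\le2925\,t\tau$.

On the other hand, $\langle\theta,x\rangle\ge1/2$. So (10) and (4) give $\sum_{a\in I}y_a\ge\eta/2-5t\tau\ge4995\,t\tau$, a contradiction. ∎

### C.3 What the algorithm discovers

In this subsection we fix the dataset and the algorithm's coins, so that only $\omega$ is random. We do not condition on $\mathcal G$. We may assume that, whatever answers it receives, the algorithm makes exactly $T$ queries and outputs a point of $\mathcal X$.

Let $x_1,\dots,x_T$ be the query points and let $x_{T+1}$ be the output. Let $\sigma_k\in[m]$ be the value of the sample in query $k$. Let $E_k$ be the set of edges that are active for the first time in query $k$. Let $I_k$ be the set of endpoints of $E_1\cup\dots\cup E_k$, with $I_0=\emptyset$.

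**Proposition 1.** With probability at least $1-\beta$, where $\beta=3\exp(-4\Lambda)$, all of the following hold:

- $|I_T|\le t$;
- every node of $I_T$ lies in the cluster of a touched sample;
- the output $x_{T+1}$ is typical for $I_T$.

*Proof.* We exclude three events, each of probability at most $\exp(-4\Lambda)$.

*Step 1: condition (9).* For a node $a$, run the algorithm with all edges meeting $a$ deleted from (5). The points $x_k^{(a)}$ of this run are independent of $u_a$. A union bound gives $|\langle u_a,x^{(a)}_k\rangle|\le\tau\|x^{(a)}_k\|$ for all $a$ and $k$, except with probability
$$2N(T+1)\exp(-20\Lambda)\le\exp(-4\Lambda).$$
If $a\notin I_{k-1}$, the deleted edges are inactive in the first $k-1$ real queries. By induction the two runs receive the same answers, so $x_k=x_k^{(a)}$. Thus $x_k$ satisfies (9) for $I_{k-1}$, for every $k\le T+1$.

*Step 2: condition (10).* A *script* is a sequence $\pi=(E'_1,\dots,E'_k)$ of disjoint edge sets, with $0\le k\le T$. The scripted run answers query $j\le k$ using only the edges of $E'_1\cup\dots\cup E'_j$ in (5). Let $x^\pi$ be its next point, and let $I^\pi$ be the set of endpoints of the script's edges. Two facts follow from the definition:

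- $x^\pi$ depends only on $(z_a)_{a\in I^\pi}$ and on the variables $\zeta_e$ of the script's edges;
- if $\pi$ is the real sequence $(E_1,\dots,E_k)$, then $x^\pi=x_{k+1}$.

Fix a script with fewer than $t/2$ edges, and consider the Gaussian vector
$$Y=\sum_{a\in I^\pi}u_a-\eta\theta.$$
Its covariance with each $z_a$, $a\in I^\pi$, is $(\eta-\eta)I_d/d=0$. So $Y$ is independent of $x^\pi$. Its own covariance is at most $2tI_d/d$, and hence
$$\mathbb P\big(\langle Y,x^\pi\rangle<-t\tau\|x^\pi\|\big)\le\exp(-t\tau^2d/4)=\exp(-10t\Lambda).$$
There are at most $(T+1)(1+10NT)^{t/2}\le\exp(2t\Lambda)$ such scripts. So, except with probability $\exp(-4\Lambda)$, the point $x_k$ satisfies (10) for $I_{k-1}$ whenever $\sum_{j<k}|E_j|<t/2$.

*Step 3: few edges are exposed.* A *certificate* is a sequence $(\sigma'_k,E'_k)_{k\le T}$ such that the $E'_k$ are disjoint, have total size exactly $t/2$, and satisfy $E'_k\subset\mathcal C(I'_{k-1},\sigma'_k)$. Here $I'_{k-1}$ is the set of endpoints of the earlier edge sets. Choosing the sample values, then the sizes, then the edges, we see that there are at most
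$$m^T\,2^{t/2+T}\,(110t)^{t/2}$$
certificates.

Let $x'_k$ be the next point of the run scripted by $(E'_1,\dots,E'_{k-1})$. Say that the certificate is *aligned* if for each $k$ there is an affine function $\psi_k:\mathbb R\to\mathbb R$ with
$$0\le\psi_k\big(g_e(x'_k)\big)-c_{\sigma'_k,e}\le\nu\qquad\text{for all }e\in E'_k. \tag{11}$$

Suppose that the conclusions of Steps 1 and 2 hold and that $\sum_k|E_k|\ge t/2$. Let $k^\star$ be the first query at which the running total reaches $t/2$. Lemma 5 applies to every query $k\le k^\star$. Trimming $E_{k^\star}$ and replacing the later sets by empty sets therefore produces a certificate. By (7) it is aligned, with $\psi_k(g)=(g-A)/B$ for the values $A,B$ at query $k$. Note that $B>0$ whenever some edge is active.

It remains to bound the probability that a fixed certificate is aligned. Condition on all the Gaussian vectors and on $\zeta_e$ for $e\in E'_1\cup\dots\cup E'_{k-1}$. This determines whether (11) holds at earlier times, and it determines all the numbers $g_e(x'_k)$.

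If $|E'_k|\ge3$, choose two distinct edges $e_-,e_+\in E'_k$ at which $g_e(x'_k)$ is smallest and largest, and condition on their costs too. For any other $e\in E'_k$, the number $g_e(x'_k)$ is a known convex combination of the values at $e_-$ and $e_+$. By (11), the cost of $e$ must be within $\nu$ of the same combination of their costs. Each such event has probability at most $2\nu$, and these events are independent.

So a fixed certificate is aligned with probability at most $(2\nu)^{t/2-2T}$. Since $440t\nu<\exp(-1)$, the probability that some certificate is aligned is at most
$$\Big(\frac m{2\nu^2}\Big)^T(440t\nu)^{t/2}\le d^{3T}\exp(-t/2)\le\exp(-4\Lambda).$$

*Conclusion.* Outside the three events, fewer than $t/2$ edges are ever active. Hence $|I_T|\le t$, and each $x_k$ is typical for $I_{k-1}$. By Lemma 5, every newly active edge lies in the cluster of the queried sample or meets an earlier node. By induction, $I_T$ lies in the clusters of touched samples. ∎

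### C.4 Proof of Theorem 3

Part 1 is Lemma 3. For part 2, suppose that $M$ is private and has expected excess loss at most $10^{-4}$ for every $\omega\in\mathcal G$.

Define a decoder $\Psi$, which depends on $\omega$ but not on the data. Let $\Psi(x)$ be the cluster of the first node $a$ with $\langle u_a,x\rangle>4\tau$. If there is no such node, let $\Psi(x)=\bot$.

On the event of Proposition 1, the output $x$ has two properties.

- **(a)** If $\Psi(x)\ne\bot$, then $\Psi(x)$ is the value of a touched sample. Indeed, $\|x\|\le4$, so (9) places the selected node in $I_T$.
- **(b)** If $\langle\theta,x\rangle>1/2$, then $\Psi(x)\ne\bot$. Indeed, (10) gives $\sum_{a\in I_T}\langle u_a,x\rangle\ge\eta/2-4t\tau>4t\tau$, and $|I_T|\le t$.

Now let $S$ be uniform on $[m]^n$, and take probabilities over $\omega$, $S$ and the coins. Let $\mathcal U_{ij}$ be the event that $\mathcal G$ holds, $\Psi(M(S))=j$, and sample $i$ is the only touched sample with value $j$.

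**Accuracy makes one of these events likely.** By Lemma 3 and Markov's inequality, the probability that $\mathcal G$ holds and $\langle\theta,M(S)\rangle\le1/2$ is at most $0.03$. Each newly touched sample is uniform given the past. So two touched samples share a value with probability at most $\binom T2/m\le0.05$. By (a) and (b),
$$\sum_{i,j}\mathbb P(\mathcal U_{ij})\ge0.99-0.03-0.05-\beta\ge0.9. \tag{12}$$

**Privacy makes them all unlikely.** Form $S^j$ from $S$ by changing every entry equal to $j$ to a fixed other value. Form $S^{j,i}$ from $S^j$ by setting entry $i$ to $j$.

On $\mathcal U_{ij}$, we have $s_i=j$, and the datasets $S$ and $S^{j,i}$ agree on all touched entries. With the same coins, they therefore produce the same output. Since $S^{j,i}$ does not depend on $s_i$,
$$\mathbb P(\mathcal U_{ij})\le\frac1m\,\mathbb P\big(\mathcal G,\ \Psi(M(S^{j,i}))=j\big)\le\frac1m\Big(\exp(\varepsilon)\,\mathbb P\big(\Psi(M(S^j))=j\big)+\delta\Big).$$
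The second inequality applies privacy to the neighboring datasets $S^{j,i}$ and $S^j$, for each fixed $S$ and $\omega\in\mathcal G$.

No entry of $S^j$ equals $j$. So by (a) and Proposition 1, the last probability is at most $\beta$. Summing over $i$ and $j$ gives
$$\sum_{i,j}\mathbb P(\mathcal U_{ij})\le n\big(\exp(\varepsilon)\beta+\delta\big)\le3\exp(-2\Lambda)+\tfrac12<0.9.$$
This contradicts (12). ∎
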